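# MINIMAX RATES FOR VERIFICATION BOUNDS UNDER TWO EXCLUSION RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately sharp bounds on a mean can be estimated in a contamination model with verification, when the mean depends only on the region sampled and the probability of a valid measurement depends only on the laboratory used. We assume bounded outcomes, verification probabilities bounded away from zero and one, and a bounded density for unverified measurements. With $n$ observations per cell, the minimax rate in any fixed design is $n^{-1/2^k}$. Here $k$ is the largest number of laboratories on a path from the target region in the design graph, with a correction of at most one for parallel cells. Either restriction alone permits the rate $n^{-1/2}$. Both together, for one finite instrument, give $n^{-1/4}$. Crossing $K$ regions with $K$ laboratories gives $n^{-1/2^K}$. A confidence bound computed by linear programming attains these rates. We also find the exact rates under a small margin of strict feasibility and with smooth dependence on uniformly distributed covariates.

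## 1. Introduction

A laboratory asked to measure a pollutant sometimes measures something else. A test confirms that some readings are valid and leaves the others in doubt. Lambert and Tierney (1997) study data of this kind from the Love Canal. Building on Horowitz and Manski (1995), Sherman (2002) derives sharp bounds on the mean of interest and estimates them at the rate $n^{-2/(d+4)}$, where $d$ is the number of continuous covariates. With discrete covariates this is $n^{-1/2}$. Dominitz and Sherman (2004, 2006) develop the approach further.

Sherman also tightens the bounds with two exclusion restrictions. One excludes a covariate from the outcome. The other, which he introduces, excludes a covariate from the probability that a measurement is valid. He notes that they can be combined, and he leaves rates of convergence under either restriction to future work. His bound functions are convex and concave, and with finitely many cells they are estimable at the rate $n^{-1/2}$. One might expect the combined bounds to inherit this rate.

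We show that in general they do not. Suppose the mean depends only on the region and the probability of a valid measurement depends only on the laboratory. Join each region to the laboratories that measure it. Under the boundedness conditions of Section 2, the minimax rate for the sharp bounds is
$$n^{-1/2^k},$$
where, in a graph without parallel edges, $k$ is the largest number of laboratories on a path from the region of interest. If each of $K$ laboratories measures each of $K$ regions, uniform consistency is possible exactly when $2^K=o(\log n)$.

The cause is the curvature of the bound functions. Suppose the mean in one region is at most the minimum of a laboratory's lower bound function. This identifies that laboratory's probability of a valid measurement. However, an error $\epsilon$ in the first quantity permits an error $\sqrt\epsilon$ in the second. The larger error passes to the next region that the laboratory measures, and the step can be repeated. We construct distributions that do this along any path, and we prove that no admissible distribution does worse.

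Repeated square roots are familiar in optimization. Wang and Pang (1994) and Sturm (2000) prove error bounds with exponent $2^{-j}$ for convex quadratic and linear matrix inequalities, where $j$ is a degree of singularity of the given system. Our example adapts the chain of squares used in that literature. Tanigawa (2017) studies the worst-case singularity degree of matrix completion as a graph parameter. For a minimax rate we need an error bound whose constant is uniform over systems, and our constraints need not be polynomial or differentiable. Lemma 2 provides such a bound and reads its exponent from the graph.

In econometrics, Chernozhukov, Hong, and Tamer (2007) obtain rates for set estimators by assuming a polynomial minorant. Our confidence bound uses their device of relaxing the sample constraints. Kaido, Molinari, and Stoye (2022) relate such assumptions to constraint qualifications. Voronin (2025) shows that values of unrestricted linear programs cannot be estimated uniformly consistently. We assume no constraint qualification, derive the exponent from the model, and prove a matching lower bound. We know of no earlier minimax rate for the combined verification bounds.

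Section 2 gives the model. Section 3 derives the sharp bounds and their modulus of continuity. Section 4 establishes the rates. Section 5 treats particular designs, and Section 6 concludes. Two longer proofs are in an appendix.

## 2. Mixture Models with Verification and Two Exclusion Restrictions

The data come from $m$ cells. Cell $x$ belongs to a region $s(x)$ and a laboratory $\ell(x)$. The *design* $G$ is the bipartite graph whose vertices are the regions and laboratories and whose edges are the cells. Parallel edges are allowed, and no vertex is isolated. We write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation in cell $x$.

The outcome of interest is $Y_1$, and the measurement is
$$Y=ZY_1+(1-Z)Y_0 .$$
Here $Z$ indicates a valid measurement, and $Y_0,Y_1\in[-1,1]$. We observe $Y$ and a verification indicator $V$. Let $P_x$ be the law of $(Y,V)$ in cell $x$, let $P=(P_x)$, and let $v_x=\mathbb P_x\{V=1\}$. The sample consists of $n$ draws from each $P_x$, all independent.

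The identifying assumptions are numbered as in Sherman (2002).

A1. $v_x>0$.

A2. $V=1$ implies $Z=1$.

A3. $\mathbb E_xY_1=\mathbb E_x[Y_1\mid Z=1]$.

A5′. $\mathbb E_xY_1=\mu_{s(x)}$ depends only on the region.

A6. $\mathbb P_x\{Z=1\}=1/t_{\ell(x)}$ depends only on the laboratory.

Assumption A5′ is the part of the following restriction that is used to derive the bounds in Sherman's Theorem 6.

A5. The law of $Y_1$ in cell $x$ depends only on $s(x)$.

We maintain A5′. The lower bound in Theorem 4 also holds under A5.

Fix a constant $D\ge10$. We impose two regularity conditions.

R1. $1/D\le v_x\le1-1/D$.

R2. The measure $\mathbb P_x\{Y\in\cdot\,,V=0\}$ has a density bounded by $D$.

Let $\mathcal P$ be the set of $P$ that satisfy R1 and R2 and are generated by some model obeying A1–A3, A5′, and A6. The letter $C$ denotes constants that depend only on $D$.

The object of interest is $\mu_{s^*}$ for a given region $s^*$. A *chain* is a path in $G$ with distinct vertices
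$$s^*=s_1,\ \ell_1,\ s_2,\ \ell_2,\ \ldots,\ s_j,\ \ell_j .$$
Its *score* is $j+1$ if two cells join $\ell_j$ to the same region outside $\{s_1,\ldots,s_{j-1}\}$. Otherwise its score is $j$. The *depth* $k$ is the largest score of a chain. Throughout,
$$\beta=2^{1-k}.$$

## 3. Sharp Bounds

We first describe the identified set and then bound its sensitivity to $P$. We treat the upper bound on $\mu_{s^*}$. Replacing $Y$ by $-Y$ gives the same results for the lower bound.

### 3.1 The Identified Set

For any laws $P_x$ on $[-1,1]\times\{0,1\}$, including empirical laws, define
$$\begin{aligned}
\psi_x^-(a)&=\mathbb E_x[V(Y-a)-(1-V)(a-Y)_+],\\
\psi_x^+(a)&=\mathbb E_x[V(Y-a)+(1-V)(Y-a)_+],
\end{aligned}$$
and, for $t\in[1,D]$,
$$L_x(t)=\max_{|a|\le1}\{a+t\psi_x^-(a)\},\qquad U_x(t)=\min_{|a|\le1}\{a+t\psi_x^+(a)\}.$$
Then $L_x$ is convex, $U_x$ is concave, and both are 2-Lipschitz. Taking $a=-1$ in $L_x$ and $a=1$ in $U_x$ gives
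$$L_x(t)-U_x(t)\ge2(tv_x-1).\tag{1}$$

Under R1 and R2, and for $t\le 1/v_x$, these are Sherman's bound functions at $p=v_xt$, written in the dual form used for tail means by Rockafellar and Uryasev (2000). Part (a) below restates the trimming bound of Horowitz and Manski. Part (b) is a quantitative form of Sherman's Theorem 11.

LEMMA 1. *Suppose R1 and R2 hold.*

*(a) For $t\in[1,1/v_x]$, the possible values of $\mathbb E_x[Y\mid Z=1]$, over indicators $Z\ge V$ with $\mathbb P_x\{Z=1\}=1/t$, form the nonempty interval $[L_x(t),U_x(t)]$.*

*(b) On $[1,1/v_x]$, the functions $L_x(t)-t^2/(2D^4)$ and $-U_x(t)-t^2/(2D^4)$ are convex.*

PROOF. For any such $Z$ and any $a$,
$$\mathbb E_x[Y\mid Z=1]=a+t\,\mathbb E_x[Z(Y-a)]\ge a+t\psi_x^-(a).$$
Equality holds for $Z=V+(1-V)1\{Y\le a\}$, and R2 lets us choose $a$ so that this $Z$ has mean $1/t$. The upper endpoint is symmetric. Randomizing between the two extreme rules proves (a).

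Let $Q$ be the generalized inverse of $y\mapsto\mathbb P_x\{Y\le y,V=0\}$. We have shown that
$$L_x(t)=t\,\Phi(1/t),\qquad \Phi(r)=\mathbb E_x[VY]+\int_0^{r-v_x}Q(w)\,dw.\tag{2}$$
By R2, $Q(w)-w/D$ is nondecreasing, so $\Phi(r)-r^2/(2D)$ is convex. If $f$ is convex, so is $t\mapsto tf(1/t)$ for $t>0$. Hence $L_x(t)-1/(2Dt)$ is convex. The second derivative of $1/(2Dt)$ is at least $D^{-4}$ on $[1,D]$. This proves (b) for $L_x$, and reflection proves it for $U_x$. □

For real $e$, let $F_P(e)$ be the set of vectors $(\mu,t)$ with $\mu_s\in[-1,1]$ and $t_\ell\in[1,D]$ such that
$$L_x(t_{\ell(x)})-e\le\mu_{s(x)}\le U_x(t_{\ell(x)})+e\quad\text{for every }x.$$
When this set is nonempty, let $u(P,e)$ be the maximum of $\mu_{s^*}$ over it. Put $u(P)=u(P,0)$ and
$$T_\ell=\Big[1,\ \min_{x:\ell(x)=\ell}1/v_x\Big].$$

THEOREM 1. *For $P\in\mathcal P$, the identified set for $(\mu,t)$ under A1–A3, A5′, and A6 is $F_P(0)$. Thus $u(P)$ is the sharp upper bound on $\mu_{s^*}$.*

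PROOF. Necessity follows from A3 and Lemma 1(a). Conversely, a point of $F_P(0)$ has $t_\ell\in T_\ell$ by (1). In each cell, Lemma 1(a) supplies a suitable $Z$. Put $Y_0=Y$, and put $Y_1=Y$ when $Z=1$. When $Z=0$, draw $Y_1$ from the law of $Y$ given $Z=1$. All the assumptions hold. □

### 3.2 Stability of the Bounds

The next lemma is the main step toward the upper bounds on risk.

LEMMA 2. *Let $T_\ell$ be any nonempty compact intervals. For each cell $x$, let $L_x\le U_x$ be any 2-Lipschitz functions from $T_{\ell(x)}$ to $[-1,1]$ with the convexity property in Lemma 1(b). Consider the system*
$$L_x(t_{\ell(x)})\le\mu_{s(x)}\le U_x(t_{\ell(x)})\quad\text{for every }x,\tag{3}$$
*on the domain $\mu_s\in[-1,1]$, $t_\ell\in T_\ell$. Suppose $(\mu^0,t^0)$ maximizes $\mu_{s^*}$ among its solutions. If a point $(\mu^1,t^1)$ of the domain violates each inequality by at most $\epsilon$, then*
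$$\mu^1_{s^*}-\mu^0_{s^*}\le512D^4\epsilon^{\beta}.$$

PROOF. See Appendix. □

For $\gamma\ge0$, let $\mathcal P_\gamma$ be the set of $P\in\mathcal P$ for which $F_P(-\gamma)$ is nonempty. We call $\gamma$ a *margin*. Note that $\mathcal P_0=\mathcal P$. Define
$$\omega_0(e)=e^\beta,\qquad\omega_\gamma(e)=\min\{e^\beta,\ e\gamma^{\beta-1}\}\quad(\gamma>0).$$
Each $\omega_\gamma$ is increasing and concave, and $\omega_\gamma(Be)\le B\omega_\gamma(e)$ for $B\ge1$.

Let $\rho(P,P')$ be the largest absolute difference between the values of $\psi_x^\pm(a)$ under $P$ and $P'$, over all cells, both signs, and $|a|\le1$. The corresponding functions $L_x$ and $U_x$ differ by at most $D\rho(P,P')$, so
$$F_{P'}(e)\subset F_P\big(e+D\rho(P,P')\big).\tag{4}$$

THEOREM 2. *If $P,P'\in\mathcal P_\gamma$ and $e\ge0$, then*
$$u(P,e)-u(P)\le C\omega_\gamma(e),\qquad|u(P)-u(P')|\le C\omega_\gamma(\rho(P,P')).$$

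PROOF. Take a point of $F_P(e)$. By (1), each $t_\ell$ is within $De$ of $T_\ell$. After it is moved to the nearest point of $T_\ell$, the violations in (3) are at most $3De$. Lemmas 1 and 2 give $u(P,e)-u(P)\le Ce^\beta$.

Now let $\gamma>0$. Put $W_\ell=\min_{x:\ell(x)=\ell}(U_x-L_x)$ and
$$T_\ell^\gamma=\{t\in T_\ell:W_\ell(t)\ge2\gamma\}.$$
This is a nonempty compact interval. The function $W_\ell$ is nonnegative on $T_\ell$, and $W_\ell(t)+t^2/D^4$ is concave there. By R1, $T_\ell$ has length at least $1/D$. Hence $W_\ell\ge1/(4D^6)$ at its midpoint.

It follows that every point of $T_\ell$ is within $8D^7\gamma$ of $T^\gamma_\ell$. If $8D^6\gamma\le1$, move the point that fraction of the way to the midpoint. Otherwise, use the fact that $T_\ell$ has length at most $D$.

Apply Lemma 2 to $L_x+\gamma$ and $U_x-\gamma$ on the intervals $T_\ell^\gamma$. For $(\mu^1,t^1)$, take a maximizer over $F_P(0)$ and move each $t_\ell$ to the nearest point of $T_\ell^\gamma$. The violations are at most $(1+16D^7)\gamma$, so $u(P)-u(P,-\gamma)\le C\gamma^\beta$. Since $u(P,\cdot)$ is concave on $[-\gamma,\infty)$,
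$$u(P,e)-u(P)\le\frac e\gamma\,[u(P)-u(P,-\gamma)]\le Ce\gamma^{\beta-1}.$$
This proves the first claim. The second follows from (4), applied in both directions. □

## 4. Estimation, Asymptotics, and Computation

We now turn the modulus of continuity into a rate, in the manner of Donoho and Liu (1991), and show that the rate cannot be improved. Define the minimax risk
$$R_n(\gamma)=\inf_{\hat u}\ \sup_{P\in\mathcal P_\gamma}\mathbb E_P|\hat u-u(P)|,\qquad R_n=R_n(0).$$

### 4.1 Attainable Rates

Let $\hat P$ collect the empirical laws. For $\alpha\in(0,1)$, put
$$e_\alpha=\sqrt{32\log(4m/\alpha)/n},\qquad\hat u_\alpha=u(\hat P,De_\alpha),$$
with $\hat u_\alpha=1$ if the feasible set is empty. The empirical functions $\psi_x^\pm$ are piecewise linear, with kinks only at observed values. Thus $\hat u_\alpha$ is computed by a linear program. Neither $k$ nor $\gamma$ enters the computation.

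THEOREM 3. *If $P\in\mathcal P_\gamma$, then with probability at least $1-\alpha$,*
$$u(P)\le\hat u_\alpha\le u(P)+C\omega_\gamma(e_\alpha).$$
*Moreover, if $\mathcal P_\gamma$ is nonempty, then $R_n(\gamma)\le C\omega_\gamma\big(\sqrt{\log(4m)/n}\big)$.*

PROOF. Write $H_{xj}(y)=\mathbb P_x\{Y\le y,V=j\}$. Integration by parts gives
$$\rho(P,P')\le8\max_{x,j}\sup_y|H_{xj}(y)-H'_{xj}(y)|.\tag{5}$$
An empirical distribution function based on $n$ draws has uniform error above $e$ with probability at most $2\exp(-2ne^2)$ (Massart, 1990). Apply this to the variable that equals $Y$ if $V=j$ and equals 2 otherwise. A union bound and integration give
$$\mathbb P\{\rho(\hat P,P)>e\}\le4m\exp(-ne^2/32),\qquad\mathbb E\rho(\hat P,P)^2\le\frac{64\log(4m)}n.\tag{6}$$
When $\rho(\hat P,P)\le e_\alpha$, (4) gives $F_P(0)\subset F_{\hat P}(De_\alpha)\subset F_P(2De_\alpha)$. Theorem 2 yields the first claim.

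The functions $\psi_x^\pm$ are continuous, so $\mathcal P_\gamma$ has a countable $\rho$-dense subset. Let $\tilde P$ be its first member whose distance from $\hat P$ is within $1/n$ of the infimum. Then $\rho(\tilde P,P)\le2\rho(\hat P,P)+1/n$. Apply Theorem 2, Jensen's inequality, and (6) to the estimator $u(\tilde P)$. □

### 4.2 Lower Bounds

The lower bounds all come from one family of distributions. For comparison with $u$, define
$$u^\cap(P)=\min_{x:s(x)=s^*}\ \max_{t\in T_{\ell(x)}}U_x(t).$$
This bound applies Sherman's Theorem 7 to each cell of the target region and then intersects the results.

LEMMA 3. *For every design there is a family $P^\epsilon\in\mathcal P$, $0\le\epsilon\le1/4$, affine in $\epsilon$, with the following properties.*

*(a) $u(P^0)=0$.*

*(b) $P^\epsilon$ is generated by a model satisfying A1–A3, A5, and A6 in which $\mu_{s^*}\ge(4\epsilon)^\beta/36$.*

*(c) $P^\epsilon\in\mathcal P_{\epsilon/3}$ and $\rho(P^\epsilon,P^0)=\epsilon/10$.*

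*(d) The Kullback–Leibler divergences satisfy $\sum_x\mathrm{KL}(P_x^\epsilon,P_x^{\epsilon'})\le\frac85k(\epsilon-\epsilon')^2$.*

*(e) If $k\ge2$, then $u^\cap(P^0)>1/36$.*

PROOF. See Appendix. □

THEOREM 4. *For every design and every $n\ge1$,*
$$\frac1{125}\,n^{-1/2^k}\ \le\ R_n\ \le\ C\left(\frac{\log4m}{n}\right)^{1/2^k}.$$
*The lower bound remains true if A5 replaces A5′ in both the model and the definition of the sharp bound.*

*Moreover, let $\bar u$ be any statistic such that $\mathbb P\{\bar u\ge\mu_{s^*}\}\ge1-\alpha$ in every model satisfying A1–A3, A5, A6, R1, and R2. Then, at the fixed distribution $P^0$,*
$$\mathbb P\big\{\bar u\ge u(P^0)+n^{-1/2^k}/51\big\}\ge\frac56-\alpha .$$

PROOF. The upper bound is Theorem 3 with $\gamma=0$.

Put $\epsilon_n=(32kn)^{-1/2}$. If $|\epsilon-\epsilon'|\le\epsilon_n$, the two laws of the sample have divergence at most $1/20$. By Pinsker's inequality, their total variation distance is below $1/6$. Integrating the triangle inequality against the smaller of the two sample densities gives Le Cam's bound
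$$\max\big\{\mathbb E_{P^\epsilon}|\hat u-\theta|,\ \mathbb E_{P^{\epsilon'}}|\hat u-\theta'|\big\}\ge\tfrac5{12}|\theta-\theta'|\tag{7}$$
for every estimator $\hat u$ and all numbers $\theta,\theta'$.

Under either A5 or A5′, Lemma 3 shows that the sharp bound at $P^0$ is zero. At $P^{\epsilon_n}$, the model of Lemma 3(b) has
$$\mu_{s^*}\ge\frac{(2kn)^{-1/2^k}}{36}\ge\frac{n^{-1/2^k}}{51},$$
because $(2k)^{1/2^k}\le\sqrt2$. Now (7) gives the risk bound.

Under $P^{\epsilon_n}$, the event $\{\bar u\ge n^{-1/2^k}/51\}$ has probability at least $1-\alpha$. Under $P^0$, its probability is smaller by at most $1/6$. □

REMARK 1. The same proof applies to every valid upper bound on $\mu_{s^*}$ that is sharp at $P^0$. A faster uniform rate therefore requires a bound that is strictly wider there. For $k\ge2$, the bound $u^\cap$ is an example. Since $2v_x=\psi_x^-(-1)-\psi_x^+(1)$, it is Lipschitz in $\rho$ on $\mathcal P$, so $u^\cap(\tilde P)$ converges at the rate $n^{-1/2}$. By Lemma 3(e), it is not sharp.

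### 4.3 Margins and Continuous Covariates

The distribution $P^0$ has no margin. The next result shows that the difficulty persists at positive margins, and it gives the whole transition to the rate $n^{-1/2}$.

THEOREM 5. *Fix the design and $D$. There exist $\gamma_0>0$ and $n_0$ such that, uniformly over $0\le\gamma\le\gamma_0$ and $n\ge n_0$,*
$$R_n(\gamma)\asymp n^{-1/2}\,(\gamma+n^{-1/2})^{\beta-1}.$$

PROOF. The right side is of order $\omega_\gamma(n^{-1/2})$, so Theorem 3 gives the upper bound.

By Lemma 3 and Theorem 2, there is a constant $C_0$ such that
$$\epsilon^\beta/36\le u(P^\epsilon)\le C_0\epsilon^\beta .$$
Choose $B\ge4$ with $B^\beta/36\ge3C_0+1$, and put $g=\max(\gamma,\epsilon_n)$. Choose $\gamma_0$ and $n_0$ so that $Bg\le1/4$. Then $P^\epsilon\in\mathcal P_\gamma$ for $\epsilon\in[3g,Bg]$, and
$$u(P^{Bg})-u(P^{3g})\ge g^\beta .$$
Divide $[3g,Bg]$ into at most $Bg/\epsilon_n$ intervals of length at most $\epsilon_n$. Across one of them, $u(P^\epsilon)$ rises by at least $\epsilon_ng^{\beta-1}/B=\omega_\gamma(\epsilon_n)/B$. Apply (7) to its endpoints. □

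Next, suppose each observation includes a covariate $W$ that is uniform on $[-1,1]^d$, $d\ge1$. Let $P(w)$ collect the conditional laws given $W=w$. We require $P(w)\in\mathcal P$ for every $w$. We also require each function $w\mapsto H_{xj}(y\mid w)$ to be twice continuously differentiable, with second partial derivatives bounded by $D$.

THEOREM 6. *Fix the design, $D$, and $d$. Over this class, the minimax mean absolute error for $u(P(0))$ is of order $n^{-2\beta/(d+4)}$.*

PROOF. Put $a=n^{-1/(d+4)}$, and form $\hat P$ from the observations with $W\in[-a,a]^d$. Use any law for a cell with no such observations. Given the cell counts, the retained observations are independent draws from the average $\bar P$ of $P(w)$ over this cube. Taylor's formula, symmetry, and (5) give $\rho(\bar P,P(0))=O(a^2)$.

By Chebyshev's inequality, all counts are at least $na^d/2=a^{-4}/2$, except with probability $O(a^4)$. Since $\rho\le4$, the argument for (6) gives $\mathbb E\rho(\hat P,\bar P)=O(a^2)$. The estimator $u(\tilde P)$ of Theorem 3, with $\gamma=0$, therefore has risk $O(a^{2\beta})$.

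For the lower bound, let $\phi$ be smooth and supported in $[-1,1]^d$, with $0\le\phi\le\phi(0)=1$. Compare $P(w)=P^0$ with $P(w)=P^{\epsilon(w)}$, where $\epsilon(w)=ca^2\phi(w/a)$. The family is affine in $\epsilon$, so both belong to the class for a small constant $c>0$. By Lemma 3(d), the divergence between the samples is at most
$$\tfrac85kc^2na^{d+4}=\tfrac85kc^2,$$
which we may take below $1/20$. The targets differ by at least $(4ca^2)^\beta/36$. The argument for (7) completes the proof. □

## 5. Examples

The words region and laboratory only name two partitions of the cells. Several models are therefore special cases. In each, we maintain R1 and R2.

*One restriction.* Take one region and give each cell its own laboratory. Then $u$ is the upper bound in Sherman's Theorem 6. Take instead one laboratory and give each cell its own region. Then $u$ is the upper bound in his Theorem 7. In both cases $k=1$. With a finite instrument, the minimax rate is $n^{-1/2}$, or $n^{-2/(d+4)}$ in the setting of Theorem 6 above.

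*Both restrictions for one instrument.* Suppose an instrument with finitely many values, at least two, affects neither the mean nor the probability of a valid measurement. This is a combination suggested in Sherman's Remark 5. The design has two vertices joined by parallel cells, so $k=2$. The rates become $n^{-1/4}$ and $n^{-1/(d+4)}$.

*Crossed designs.* Suppose each of $K$ laboratories measures each of $J$ regions, with one cell per pair. Then $k=\min(J,K)$. The Love Canal layout of two regions and six laboratories has $k=2$. For $J=K$, the factor $(\log4K^2)^{1/2^K}$ is bounded, and Theorem 4 gives
$$R_n\asymp n^{-1/2^K}$$
with constants independent of both $n$ and $K$. Thus $R_n\to0$ if and only if $2^K=o(\log n)$.

## 6. Summary and Directions for Future Work

Under R1 and R2, the minimax rate for the sharp bounds implied by A1–A3, A5′, and A6 is determined by the depth of the design. Each additional unit of depth halves the exponent. A confidence bound computed by linear programming has excess length of the minimax order without knowledge of the depth or the margin.

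These are worst-case results, and we do not claim that the Love Canal distribution is least favorable. Our upper bounds on risk concern the bounds that are sharp under A5′. Under A5 we have proved only the lower bound. We have not treated the model that imposes both A5 and full independence of $Z$ and $Y_1$. Outcomes with unbounded support, or with atoms among the unverified measurements, would need a different version of Lemma 2.

## APPENDIX

PROOF OF LEMMA 2. Put $\Delta=\mu^1_{s^*}-\mu^0_{s^*}$ and $\kappa=1/(512D^4)$. We may assume $\Delta>0$. Note that $\kappa\Delta\le1$. We show that
$$(\kappa\Delta)^{2^{k-1}}\ge4\kappa\epsilon\tag{8}$$
is impossible, which proves the lemma because $4\kappa\le1$. Assuming (8), we construct a solution $(\mu',t')$ of (3) with $\mu'_{s^*}=\mu^0_{s^*}+\Delta/2$.

For $\theta\in[0,1]$, let $(\mu^\theta,t^\theta)=(1-\theta)(\mu^0,t^0)+\theta(\mu^1,t^1)$. By convexity, this point violates (3) by at most $\epsilon$. Write $(\bar\mu,\bar t)$ for the midpoint, and put
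$$I_x(t)=[L_x(t),U_x(t)],\quad d_s=|\mu^1_s-\mu^0_s|,\quad d_\ell=|t^1_\ell-t^0_\ell|,\quad c_\ell=\frac{d_\ell^2}{8D^4}.$$

*Step 1: two facts about a cell.* Let $x$ join $s$ and $\ell$. The convexity property gives $L_x(\bar t_\ell)\le\bar\mu_s+\epsilon/2-c_\ell$, and a symmetric inequality holds for $U_x$. Therefore
$$|y-\bar\mu_s|\le c_\ell-\epsilon/2\quad\Longrightarrow\quad y\in I_x(\bar t_\ell).\tag{9}$$
Both $\mu_s^0$ and $\mu_s^1$ are within $2d_\ell+\epsilon$ of every $I_x(t^\theta_\ell)$. Their midpoint lies $d_s/2$ below the larger and $d_s/2$ above the smaller. Therefore
$$d_s\ge4d_\ell+2\epsilon\quad\Longrightarrow\quad\bar\mu_s\in I_x(t_\ell^\theta)\text{ for all }\theta\in[0,1].\tag{10}$$

*Step 2: vertices with large displacement.* For adjacent $s$ and $\ell$, draw an arrow $s\to\ell$ if $d_\ell\ge d_s/8$. Draw an arrow $\ell\to s$ if $d_s\ge c_\ell$. The *level* of a vertex is the least number of regions on a directed path to it from $s^*$. It is infinite if there is no such path. Thus $s^*$ has level 1.

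An arrow $s\to\ell$ implies $c_\ell\ge\kappa d_s^2$. By induction, regions and laboratories of level $j$ satisfy
$$\kappa d_s\ge(\kappa\Delta)^{2^{j-1}},\qquad\kappa c_\ell\ge(\kappa\Delta)^{2^j}.$$
Let $A$ be the set of vertices of level at most $k-1$. By (8),
$$d_s\ge4\epsilon\ \text{ for }s\in A,\qquad c_\ell\ge4\epsilon\ \text{ for }\ell\in A.\tag{11}$$
On $A$, set $(\mu',t')=(\bar\mu,\bar t)$.

Call a region outside $A$ a *port* if it is adjacent to a laboratory of level $k-1$. When $k=1$, the set $A$ is empty, and we declare $s^*$ to be the only port.

*Step 3: the remaining vertices.* Let $H$ be a connected component of $G-A$. We choose values on $H$ that satisfy (3) for the cells of $H$ and have these properties:

(i) each $t'_\ell$ lies between $t^0_\ell$ and $t^1_\ell$;

(ii) each region has $|\mu'_s-\bar\mu_s|\le d_s/2+\epsilon$;

(iii) each port has $|\mu'_s-\bar\mu_s|\le\epsilon$.

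If $H$ has no port, use $(\mu^0,t^0)$.

Suppose $H$ has a port $s$. There is a path from $s^*$ to $s$ that contains $k-1$ laboratories and lies in $A$ except for $s$. Any path in $H$ starting at $s$ can be appended to it. No chain has score above $k$, so a path in $H$ from $s$ contains at most one laboratory. Hence every laboratory of $H$ is adjacent to $s$.

Every other region $s'$ of $H$ belongs to exactly one cell of $H$. Indeed, cells joining $s'$ to distinct laboratories $\ell,\ell'$ would give the path $s,\ell,s',\ell'$. Also, $H$ has no parallel cells, since these would give a chain of score $k+1$.

If $H$ has at least two ports, apply this description to two of them. Every region of $H$ then belongs to exactly one cell $x$ of $H$. Set $t'_\ell=\bar t_\ell$, and for each region take the point of $I_x(\bar t_{\ell(x)})$ nearest to its midpoint value. The change is at most $\epsilon$, so (i)–(iii) hold.

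If $s$ is the only port, set $\mu'_s=\bar\mu_s$ when $d_s\ge2\epsilon$, and $\mu'_s=\mu^0_s$ otherwise. Then (iii) holds. Let $x$ be the cell joining $s$ to a laboratory $\ell$ of $H$. By continuity, $\bigcup_\theta I_x(t_\ell^\theta)$ is an interval. It contains $\mu^0_s$ and a point within $\epsilon$ of $\mu^1_s$, so it contains $\mu'_s$. Choose $\theta$, depending on $\ell$, with $\mu'_s\in I_x(t_\ell^\theta)$, and set $t'_\ell=t_\ell^\theta$. If a cell $x'$ of $H$ joins $\ell$ to another region $s'$, let $\mu'_{s'}$ be the point of $I_{x'}(t_\ell^\theta)$ nearest to $\mu_{s'}^\theta$. Then (i) and (ii) hold.

*Step 4: cells that meet $A$.* Let $x$ join $s$ and $\ell$.

- If both are in $A$, then (3) follows from (9) and (11).
- If only $s$ is in $A$, there is no arrow $s\to\ell$. Thus $d_\ell<d_s/8$, and (11) gives $4d_\ell+2\epsilon\le d_s$. Apply (10) and (i).
- If only $\ell$ is in $A$ and $s$ is a port, apply (9), (11), and (iii).
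- If only $\ell$ is in $A$ and $s$ is not a port, then $\ell$ has level at most $k-2$. There is therefore no arrow $\ell\to s$, and $d_s<c_\ell$. By (ii) and (11), $|\mu'_s-\bar\mu_s|\le c_\ell/2+\epsilon\le c_\ell-\epsilon/2$. Apply (9).

Thus $(\mu',t')$ solves (3). If $k\ge2$, then $s^*\in A$. If $k=1$, then $s^*$ is the only port and $d_{s^*}\ge4\epsilon$ by (8). In either case $\mu'_{s^*}=\bar\mu_{s^*}>\mu^0_{s^*}$, a contradiction. □

PROOF OF LEMMA 3. *Step 1: the cell distributions.* For $\sigma\in\{-\frac12,0,\frac12\}$, put
$$v=\frac{2-\sigma}{10},\qquad b=\frac{1-\sigma^2-2\epsilon}{20}.$$
Let $\chi$ be the symmetric triangular probability density on $[\frac34,1]$. A *floor of slope $\sigma$* is a cell whose verified and unverified measurements have subdensities
$$q(y)=\frac{v+3by}2,\qquad h(y)=\frac1{10}+\Big(\frac45-v\Big)\chi(y),\qquad|y|\le1 .$$
Here $\frac3{160}\le q\le\frac15$, $h\le5.3$, and $0.15\le v\le0.25$. Thus R1 and R2 hold. Also, $\mathbb E_x[VY]=b\ge\frac1{80}$.

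A *ceiling of slope $\sigma$* is a floor of slope $-\sigma$ with $Y$ replaced by $-Y$. A *neutral* cell has $q=\frac1{10}$ and $h=\frac25$.

Write the probability of a valid measurement as $r=1/t=(3+\delta)/10$. For $|\delta|\le\frac14$, the lower endpoint in a floor is attained by declaring valid those unverified measurements with $Y\le\sigma+\delta$. This gives $\mathbb E_x[ZY]=b+[(\sigma+\delta)^2-1]/20$. Hence
$$\begin{aligned}
\text{floor:}&\quad(3+\delta)L_x=\sigma\delta+\delta^2/2-\epsilon,\\
\text{ceiling:}&\quad(3+\delta)U_x=\sigma\delta-\delta^2/2+\epsilon .
\end{aligned}\tag{12}$$
By (2), $(3+\delta)L_x$ is convex in $\delta$ over the whole range $r\in[v,1]$. When $\epsilon=0$, it follows that for every $\delta\ne0$ in this range,
$$\text{floor: }(3+\delta)L_x>\sigma\delta,\qquad\text{ceiling: }(3+\delta)U_x<\sigma\delta.\tag{13}$$

We also need the following fact.

(∗) Let $0\le\delta\le\frac14$ and $|\mu|\le\frac1{10}$. Suppose $\mu\ge L_x$ if the cell is a floor, and $\mu\le U_x$ if it is a ceiling. Then some indicator $Z\ge V$ has $\mathbb P_x\{Z=1\}=r$ and $\mathbb E_x[Y\mid Z=1]=\mu$, and the subdensity $g$ of $Y$ on $\{Z=1\}$ is at most $\frac3{10}$.

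To prove (∗), note that any $g$ between $q$ and $q+h$ can be realized. In a floor, mix
$$q+\tfrac1{10}1\{y\le\sigma+\delta\}\qquad\text{and}\qquad q+\tfrac1{10}1\{y\ge-\sigma-\delta\}.$$
Both have mass $r$ and are at most $\frac3{10}$. The first has conditional mean $L_x$. The second has conditional mean at least $(\frac1{80}+\frac7{320})/\frac{13}{40}>\frac1{10}$. Ceilings follow by reflection. In a neutral cell, take $g(y)=r(1+3\mu y)/2$.

*Step 2: placing the cells.* Take a chain of score $k$. If it has only $k-1$ laboratories, let $s_k$ be the region doubly joined to its last laboratory, and put $\ell_k=\ell_{k-1}$. There are two cases.

Case I: $s_1,\ldots,s_k$ are distinct. For $j<k$, join $s_j$ to $\ell_j$ by a ceiling of slope $\frac12$, and join $s_{j+1}$ to $\ell_j$ by a floor of slope 0. Join $s_k$ to $\ell_k$ by a ceiling of slope 0. If $\ell_k=\ell_{k-1}$, this last cell is the second of the parallel cells.

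Case II: $s_k=s_{k-1}$. Use the same ceilings and floors for $j<k-1$. Make the two cells joining $s_{k-1}$ to $\ell_{k-1}$ a ceiling and a floor, both of slope $\frac12$.

All other cells are neutral. This defines $P^\epsilon$, which is affine in $\epsilon$. Fewer than $2k$ cells depend on $\epsilon$.

*Step 3: the bound at $\epsilon=0$.* Consider any point of $F_{P^0}(0)$, with values $\mu_j$ at $s_j$ and $\delta_j$ at $\ell_j$. In Case I, the last ceiling gives $\mu_k\le0$. In Case II, (12) and (13) force $\delta_{k-1}=0$ and $\mu_{k-1}=0$.

Now work backward. If $\mu_{j+1}\le0$, the floor of slope 0 forces $\delta_j=0$. The ceiling at $s_j$ then gives $\mu_j\le0$. Thus $\mu_{s^*}\le0$.

*Step 4: a model with a large mean.* For $1\le j\le k$, now set
$$\delta_j=\tfrac14(4\epsilon)^{2^{j-k}},\qquad\mu_j=\frac{\delta_j(1-\delta_j)}{2(3+\delta_j)}.$$
Then $0\le\delta_j\le\frac14$, $\delta_{j+1}=4\delta_j^2$, $\delta_k=\epsilon$, and $\delta_j/9\le\mu_j\le\delta_j/6$. Assign $\mu_j$ to $s_j$ and $\delta_j$ to $\ell_j$. A repeated vertex keeps its first value. Every other vertex receives $\mu=0$ or $\delta=0$.

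We check the conditions of (∗) using (12).

- A ceiling of slope $\frac12$ is satisfied because $(3+\delta_j)\mu_j=\delta_j/2-\delta_j^2/2$.
- A floor of slope 0 is satisfied because $(3+\delta_j)\mu_{j+1}\ge\delta_{j+1}/3\ge\delta_j^2/2$.
- At the last ceiling in Case I, the laboratory's value $\delta$ is $\delta_k$ or $\delta_{k-1}$, so $\delta^2\le\epsilon/4$. Hence $(3+\delta)\mu_k+\delta^2/2\le\frac{13}{24}\epsilon+\frac18\epsilon\le\epsilon$.
- The last floor in Case II requires $\delta_{k-1}^2\le\epsilon$, and $\delta_{k-1}^2=\epsilon/4$.

Choose $Z$ in each cell by (∗). For each region, define the density $f_s(y)=(1+3\mu_sy)/2$ on $[-1,1]$. It has mean $\mu_s$. Since $0\le\mu_s\le\frac1{24}$, we have $f_s\ge\frac7{16}>g$ in every cell of the region.

Put $Y_0=Y$, and put $Y_1=Y$ when $Z=1$. When $Z=0$, draw $Y_1$ from $(f_s-g)/(1-r)$. Then $Y_1$ has density $f_s$ in every cell of region $s$, so A1–A3, A5, and A6 hold. Moreover,
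$$\mu_{s^*}\ge\delta_1/9=(4\epsilon)^\beta/36 .$$
This proves (b) and shows that $P^\epsilon\in\mathcal P$. Together with Step 3, it proves (a).

*Step 5: the remaining properties.* At $\delta=0$, (12) and (∗) show that every interval $[L_x,U_x]$ contains $[-\epsilon/3,\epsilon/3]$. Thus the point with all $\mu_s=0$ and all $t_\ell=10/3$ lies in $F_{P^\epsilon}(-\epsilon/3)$. The functions $\psi_x^\pm$ depend on $\epsilon$ only through the term $\mathbb E_x[VY]=\pm b$. This proves (c).

In a floor or ceiling, the Kullback–Leibler divergence is at most the chi-squared divergence, which is at most
$$\frac{160}3\int_{-1}^1\Big[\frac3{20}(\epsilon-\epsilon')y\Big]^2dy=\frac45(\epsilon-\epsilon')^2 .$$
Summing over cells proves (d).

Finally, let $k\ge2$ and $\epsilon=0$. The value $\delta=\frac14$ corresponds to a point of every $T_\ell$. Each cell at $s^*$ is a ceiling of slope $\frac12$, a floor, or neutral. At this $\delta$, the first has $U_x=\frac3{104}>\frac1{36}$ by (12). The others have $U_x\ge\frac1{10}$ by the proof of (∗). This proves (e). □

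## REFERENCES

CHERNOZHUKOV, V., H. HONG, AND E. TAMER (2007): "Estimation and Confidence Regions for Parameter Sets in Econometric Models," *Econometrica*, 75, 1243–1284.

DOMINITZ, J., AND R. P. SHERMAN (2004): "Sharp Bounds under Contaminated or Corrupted Sampling with Verification, with an Application to Environmental Pollutant Data," *Journal of Agricultural, Biological, and Environmental Statistics*, 9, 319–338.

DOMINITZ, J., AND R. P. SHERMAN (2006): "Identification and Estimation of Bounds on School Performance Measures: A Nonparametric Analysis of a Mixture Model with Verification," *Journal of Applied Econometrics*, 21, 1295–1326.

DONOHO, D. L., AND R. C. LIU (1991): "Geometrizing Rates of Convergence, II," *Annals of Statistics*, 19, 633–667.

HOROWITZ, J., AND C. MANSKI (1995): "Identification and Robustness with Contaminated and Corrupted Data," *Econometrica*, 63, 281–302.

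KAIDO, H., F. MOLINARI, AND J. STOYE (2022): "Constraint Qualifications in Partial Identification," *Econometric Theory*, 38, 596–619.

LAMBERT, D., AND L. TIERNEY (1997): "Nonparametric Maximum Likelihood Estimation from Samples with Irrelevant Data and Verification Bias," *Journal of the American Statistical Association*, 92, 937–944.

MASSART, P. (1990): "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *Annals of Probability*, 18, 1269–1283.

ROCKAFELLAR, R. T., AND S. URYASEV (2000): "Optimization of Conditional Value-at-Risk," *Journal of Risk*, 2, 21–41.

SHERMAN, R. P. (2002): "Some Asymptotic Results for Bounds Estimation," Manuscript, California Institute of Technology.

STURM, J. F. (2000): "Error Bounds for Linear Matrix Inequalities," *SIAM Journal on Optimization*, 10, 1228–1248.

TANIGAWA, S. (2017): "Singularity Degree of the Positive Semidefinite Matrix Completion Problem," *SIAM Journal on Optimization*, 27, 986–1009.

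VORONIN, A. (2025): "The Linear Programming Approach to Partially Identified Models," arXiv:2503.14940.

WANG, T., AND J.-S. PANG (1994): "Global Error Bounds for Convex Quadratic Inequality Systems," *Optimization*, 31, 1–12.
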